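# Necessity of Epochs and Optimality of Random Reshuffling in Stochastic Learning with Constant Step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step-size $\mu$, random reshuffling lowers the mean-square deviation of stochastic gradient descent from $O(\mu)$ to $O(\mu^2)$, and it produces a periodic learning curve. This work asks whether the gain can be obtained without the periodicity, and whether abandoning epochs could enlarge it. We consider all stationary ergodic rules for selecting among $N$ samples. Every rule that guarantees $O(\mu^2)$ performance is shown to contain a clock of period $N$. Among the rules that treat the samples symmetrically, random reshuffling has the smallest coefficient of $\mu^2$, on every smooth strongly convex problem and at every reading of this clock. Equality holds only for rules that pass over the data one permutation at a time. We also give lower bounds at fixed step-sizes, including a tight tradeoff between accuracy and mixing time. Without symmetry, random reshuffling can be beaten, but only slightly: the optimal normalized worst-case coefficient is $\frac16-\frac{\ln N}{2\pi\sqrt{6N}}+O(N^{-1/2})$.

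**Index Terms.** Random reshuffling, stochastic gradient descent, mean-square performance, periodicity, ergodic sampling, lower bounds.

## I. MOTIVATION

Let $Q_n(w)$ be the loss associated with the $n$-th of $N\ge3$ training samples. The empirical risk problem is

$$w^\star\triangleq\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)\triangleq\frac1N\sum_{n=1}^NQ_n(w).\tag{1}$$

Starting from a fixed $w_0$, the stochastic gradient method selects indices $n_1,n_2,\dots$ and computes

$$w_t=w_{t-1}-\mu\nabla Q_{n_t}(w_{t-1}).\tag{2}$$

Ying, Yuan, Vlaski and Sayed [1] studied (2) under random reshuffling (RR), where the indices form a succession of independent uniform permutations, called epochs. They identified two differences from independent uniform sampling. The steady-state mean-square deviation (MSD) is $O(\mu^2)$ instead of $O(\mu)$. The learning curve is also periodic, with one bell-shaped arch per epoch.

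It is natural to ask whether the first property requires the second. Nothing in (2) refers to epochs. One could follow a random walk on the data, draw from a shuffle buffer, or favor the samples that have been used least. Can such a rule reach $O(\mu^2)$ without being periodic, and can it do better than RR?

The convergence rates of RR are by now well understood; see [2]–[5] and the survey [6]. Lower bounds are known for particular schemes [7] and for arbitrary sequences of permutations [8], [9]. Some special sequences of permutations improve on RR [8], [10], [11]. These works take the epoch structure as given, and their lower bounds hold on constructed instances and up to constant factors.

Less is known about general index sequences. The work [12] gives sufficient conditions for fast convergence. The work [13] ranks sampling rules by the asymptotic covariance of the gradient noise. That covariance vanishes for every rule with $O(\mu^2)$ performance, so it cannot distinguish among them. The variance under RR itself is computed in [1], [14] for quadratic models with additive noise.

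In this work we obtain a necessary and sufficient condition for $O(\mu^2)$ performance, and then minimize the coefficient of $\mu^2$ over sampling rules. The optimality of RR is established for each individual problem, with the exact constant, against competitors that need not use epochs.

### A. Overview of results

- Theorem 1 gives the coefficient of $\mu^2$ for an arbitrary ergodic sampling rule.
- Theorem 2 shows that $O(\mu^2)$ performance forces a clock of period $N$.
- Theorem 3 shows that the arch of RR lies on or below the learning curve of every symmetric ergodic rule, and identifies all cases of equality.
- Theorem 4 gives sharp bounds at fixed step-sizes. In particular, a symmetric Markov rule with mixing time $T\ge N$ can improve on the $O(\mu)$ level only by a factor of order $T/N$.
- Theorem 5 determines, to second order in $N$, what can be gained by giving up symmetry.

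Several ingredients are borrowed. Comparing the iterates with partial sums of the gradients at $w^\star$ is an idea from [3], and related expansions for deterministic probing signals appear in [15]. The bias vector $b^\circ$ below was found for RR in [2]. The principle that bounded fluctuations of an integer count force periodicity comes from ergodic theory and statistical mechanics [16], [17]. The use of integrality to bound a variance from below goes back at least to [18].

## II. ANALYSIS OF THE STOCHASTIC GRADIENT UNDER GENERAL SAMPLING

### A. Samplers and Performance Measure

**Assumption 1** (Conditions on the losses). *Each $Q_n$ is convex, and its gradient is $\delta$-Lipschitz and differentiable at $w^\star$. The risk $J$ is $\nu$-strongly convex.*

This assumption is in force throughout. We write $\tilde w_t=w^\star-w_t$ and

$$g_n\triangleq\nabla Q_n(w^\star),\quad H_n\triangleq\nabla^2Q_n(w^\star),\quad H\triangleq\frac1N\sum_nH_n,\quad\mathcal K\triangleq\frac1N\sum_n\|g_n\|^2 .\tag{3}$$

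We assume $\mathcal K>0$. The matrix $G=[g_1,\dots,g_N]$ satisfies $G\mathbf 1=0$.

A *sampler* is a random sequence $(n_t)_{t\in\mathbb Z}$ in which each $n_t$ is uniform on $\{1,\dots,N\}$.

- It is *ergodic* if $n_t=\ell(X_t)$ for a stationary ergodic sequence of internal states $X_t$. In this setting, "stationary sequence" means a fixed measurable function of the shifted state trajectory.
- It is *symmetric* if its law is unchanged when the samples are relabeled.

Uniform sampling has both properties. So does RR, when started at a uniformly random position within an epoch. A fixed cyclic order with a random starting position is ergodic but not symmetric. Shuffling once and reusing the permutation is symmetric but not ergodic.

For a random sequence $a=(a_t)$ we define

$$\|a\|_*^2\triangleq\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb E\|a_t\|^2,\qquad{\rm MSD}\triangleq\|\tilde w\|_*^2.\tag{4}$$

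Thus the MSD accounts for all iterates. The seminorm $\|\cdot\|_*$ is invariant under time shifts. On stationary sequences it equals the mean-square norm, which we denote by $\|\cdot\|_2$.

A sampler is *persistently exciting* for a problem if there are $L$ and $c>0$ such that $\sum_{j=1}^LQ_{n_{t+j}}$ is almost surely $c$-strongly convex. This holds for every sampler when each loss is strongly convex, as in regularized learning. It also holds for every problem when the sampler consists of epochs.

### B. Steady-State Analysis

We use the following classical fact [19].

**Lemma 1** (Bounded partial sums). *Let $v_t$ be a bounded stationary sequence. Then $\sup_L\|v_1+\dots+v_L\|_2<\infty$ if and only if $v_t=y_t-y_{t-1}$ for a zero-mean, square-integrable stationary sequence $y_t$. This sequence is unique and is a function of $v_t,v_{t-1},\dots$*

When the partial sums of $g_{n_t}$ are bounded in this sense, we define $y_t$, $b$ and $z_t$ by

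$$g_{n_t}=y_t-y_{t-1},\qquad b\triangleq-H^{-1}\mathbb E[H_{n_t}y_{t-1}],\qquad z_t\triangleq y_t+b,\tag{5}$$

and introduce the *MSD coefficient*

$$\mathcal C\triangleq\mathbb E\|z_t\|^2=\mathbb E\|y_t\|^2+\|b\|^2.\tag{6}$$

Otherwise we set $\mathcal C=\infty$.

**Theorem 1** (Performance of an ergodic sampler). *Every ergodic sampler satisfies $\liminf_{\mu\to0}{\rm MSD}/\mu^2\ge\mathcal C$. If $\mathcal C<\infty$ and the sampler is persistently exciting, then*

$$\lim_{\mu\to0}\|\tilde w/\mu-z\|_*=0,\qquad\text{and hence}\qquad{\rm MSD}=\mathcal C\mu^2+o(\mu^2).\tag{7}$$

*Proof:* See Appendix A, which also proves Lemma 1. ∎

## III. PERIODICITY AND OPTIMALITY

### A. The Hidden Clock

Let $f_t\triangleq e_{n_t}-\mathbf 1/N$, where $e_n$ is the $n$-th basis vector of $\mathbb R^N$. We call an ergodic sampler *balanced* if, for each sample, the number of uses in $L$ steps has a variance that is bounded in $L$. By Lemma 1, this means that

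$$f_t=d_t-d_{t-1}\tag{8}$$

for a zero-mean, square-integrable stationary sequence $d_t$. The entry $d_t(n)$ measures how far sample $n$ is ahead of its share. Uniqueness gives $\mathbf 1^{\mathsf T}d_t=0$ and $y_t=Gd_t$.

**Theorem 2** (Necessity of periodicity). *For an ergodic sampler, the following are equivalent.*

1. *${\rm MSD}=O(\mu^2)$ on every problem with strongly convex losses.*
2. *$\liminf_{\mu\to0}{\rm MSD}/\mu^2<\infty$ on every scalar problem $Q_n(w)=\frac12(w-x_n)^2$.*
3. *The sampler is balanced.*

*When they hold, there are constants $c_n$ and a stationary sequence $\theta_t\in\{0,\dots,N-1\}$, determined by $n_t,n_{t-1},\dots$, such that almost surely*

$$\theta_{t+1}\equiv\theta_t+1\pmod N,\qquad d_t(n)+c_n+\theta_t/N\in\mathbb Z\quad\text{for all }n.\tag{9}$$

*Proof:* See Appendix B. ∎

We call $\theta_t$ the *clock* of the sampler. A mixing process cannot carry such a clock. In particular, no sampler driven by an irreducible aperiodic finite Markov chain guarantees $O(\mu^2)$, however large its state space.

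### B. Optimality among Symmetric Samplers

The clock gives every balanced sampler a learning curve over one period:

$$\mathcal C_i\triangleq\mathbb E\big[\|z_t\|^2\mid\theta_t=i\big],\qquad i=0,\dots,N-1.$$

The average of these numbers is $\mathcal C$. Under persistent excitation, (7) shows that the MSD over the times with $\theta_t=i$ is $\mathcal C_i\mu^2+o(\mu^2)$. Define

$$b^\circ\triangleq\frac1{2N}H^{-1}\sum_nH_ng_n .$$

**Theorem 3** (Optimality of random reshuffling). *Consider a symmetric ergodic sampler. If it is not balanced, then $\mathcal C=\infty$ on every problem. If it is balanced, then its clock can be set so that $k_t\triangleq d_t+\theta_t\mathbf 1/N$ has integer entries, and on every problem*

$$\mathcal C_i=\underbrace{\|b^\circ\|^2+\frac{i(N-i)}{N-1}\mathcal K}_{\text{value under RR}}+\frac{N\mathcal K}{N-1}\Delta_i,\tag{10}$$

*where $\Delta_i\triangleq\mathbb E\big[\sum_nk_t(n)(k_t(n)-1)\mid\theta_t=i\big]\ge0$. Consequently,*

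$$\mathcal C\ \ge\ \mathcal C_{\rm RR}=\|b^\circ\|^2+\frac{N+1}6\mathcal K.\tag{11}$$

*Equality holds if and only if every sample is used exactly once between successive zeros of the clock.*

*Proof:* See Appendix C. ∎

Expression (10) has three consequences for symmetric ergodic samplers. First, the bias $b^\circ$ is the same for all balanced rules. Second, the arch can be flattened only by raising its lower parts. Third, a rule that matches RR on even one problem must consist of epochs.

The theorem concerns the coefficient of $\mu^2$. Schemes such as FlipFlop [8] share this coefficient with RR and improve higher-order terms at the ends of epochs. Orders computed from the gradients [10] lie outside the comparison.

## IV. PERFORMANCE AT A FIXED STEP-SIZE

So far the sampler was held fixed while $\mu\to0$. We now give bounds for a given step-size, which also apply to samplers tuned to $\mu$.

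A *symmetric Markov sampler* is one whose state is a stationary irreducible finite Markov chain, with the following property: permutations $\pi$ of the samples act on the states, preserve the transition probabilities, and satisfy $\ell(\pi x)=\pi(\ell(x))$. Let $P$ be the transition operator. We say that the *relaxation time*, respectively the *mixing time*, is at most $T$ if every zero-mean function $\varphi$ of the state satisfies

$$\|\varphi\|_2\le T\|(I-P)\varphi\|_2,\qquad\text{respectively}\qquad\|P^T\varphi\|_2\le\tfrac12\|\varphi\|_2.\tag{12}$$

The first notion, taken from [20], allows periodic chains. The second does not.

**Theorem 4** (Bounds at a fixed step-size). *There are absolute constants $C,c>0$ such that the following hold for every problem and every integer $T\ge N$.*

*(a) Every symmetric sampler, even a nonstationary one, satisfies*

$${\rm MSD}\ge\frac{N+1}{12}\cdot\frac{\mu^2\mathcal K}{(1+\mu\delta N)^2}.\tag{13}$$

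*(b) Every symmetric Markov sampler with relaxation time at most $T$ satisfies*

$${\rm MSD}\ge\frac{N+1}6\,\mu^2\mathcal K\,\big(1-C\sqrt{\mu\delta T}\big).\tag{14}$$

*(c) If $\mu\le1/(\delta N)$, every symmetric Markov sampler with mixing time at most $T$ satisfies*

$${\rm MSD}\ge c\left(\mu^2N\mathcal K+\frac NT\cdot\frac{\mu\mathcal K}\delta\right).\tag{15}$$

*These bounds are sharp for $Q_n(w)=\frac\delta2\|w-x_n\|^2$. Shuffling once attains the leading constant in (13). RR has relaxation time at most $N$ and attains the leading constant in (14). RR with random restarts attains (15) up to an absolute factor.*

*Proof:* See Appendix D. ∎

Part (b) quantifies the role of ergodicity in Theorem 3. To reduce the constant $(N+1)/6$ by a fixed fraction, a symmetric Markov sampler needs a memory of order at least $1/(\mu\delta)$. Part (a) shows that, for small $\mu\delta N$, unlimited memory gains at most a factor of two in this constant. Part (c) is a quantitative form of Theorem 2.

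## V. SAMPLERS WITHOUT SYMMETRY

An asymmetric sampler may happen to suit one data set and fail on another, so we measure it by its worst case. For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of problems, in any dimension, that satisfy Assumption 1 with $\delta/\nu\le\kappa$.

**Theorem 5** (Optimal worst-case coefficient). *As $N\to\infty$,*

$$\inf_{\text{ergodic samplers}}\ \sup_{\mathcal P_\kappa}\ \frac{\mathcal C}{N\mathcal K}=\frac16-\frac{\ln N}{2\pi\sqrt{6N}}+O\!\left(\frac{\kappa^2}{\sqrt N}\right).\tag{16}$$

*The lower bound already holds on scalar quadratic problems. The upper bound is attained by an explicit sampler that depends only on $N$ and is persistently exciting for every problem.*

*Proof:* See Appendices E and F. ∎

By (11), RR has $\mathcal C/(N\mathcal K)>1/6$ on every problem. Its worst case is at most $1/6+O(\kappa^2/N)$, because $\|b^\circ\|^2\le\kappa^2\mathcal K/4$. Hence RR is asymptotically minimax among all ergodic samplers. Nevertheless, for fixed $\kappa$ and sufficiently large $N$, a single sampler that never inspects the data beats RR on every problem in $\mathcal P_\kappa$.

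This sampler, which we call *staggered reshuffling*, splits the data into about $N^{1/4}$ groups. Each group is reshuffled on its own, and the epochs of the groups begin at different times. The rates at which the groups are served are modulated so that each group spends more time near the foot of its arch. The gain is small, and its interest lies in marking the exact limit of Theorem 3.

## VI. CONCLUDING REMARKS

The two features of random reshuffling reported in [1] are linked by the fact that usage counts are integers. An error of order $\mu^2$ requires these counts to have bounded fluctuations, and bounded fluctuations require a clock. Symmetry and ergodicity then align all samples to the same clock, and the least possible fluctuation is the arch of RR. Table I collects the results.

**Table I.** Best achievable MSD by class of sampler. Rows 1 and 3 are attained on quadratic risks with Hessian $\delta I$.

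| Class | Best MSD for small $\mu$ | Attained by |
|---|---|---|
| Symmetric Markov, mixing time $T\ge N$ | order $\mu^2N\mathcal K+\mu N\mathcal K/(\delta T)$ | RR with restarts |
| Symmetric ergodic, each problem | $\mu^2\big(\Vert b^\circ\Vert^2+\frac{N+1}6\mathcal K\big)$ | RR |
| Symmetric, unlimited memory | $\mu^2\frac{N+1}{12}\mathcal K$ | Shuffling once |
| Ergodic, worst case, large $N$ | $\mu^2N\mathcal K\big(\frac16-\frac{\ln N}{2\pi\sqrt{6N}}\big)$ | Staggered reshuffling |

## APPENDIX A: PROOF OF LEMMA 1 AND THEOREM 1

For Lemma 1, suppose that the partial sums are bounded. The zero-mean sequences $y_t^{(L)}=\frac1L\sum_{k=1}^L\sum_{j=0}^{k-1}v_{t-j}$ are bounded in mean square, and

$$y^{(L)}_t-y^{(L)}_{t-1}=v_t-\frac1L\sum_{k=1}^Lv_{t-k}\longrightarrow v_t .$$

Any weak limit point is a solution. The difference of two solutions is constant in time, so it vanishes by ergodicity. The converse follows by telescoping.

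For Theorem 1, let

$$u_t=\tilde w_t/\mu,\qquad h_n(u)=\frac{g_n-\nabla Q_n(w^\star-\mu u)}\mu,\qquad r_t=h_{n_t}(u_{t-1}).$$

Recursion (2) becomes

$$u_t=u_{t-1}+g_{n_t}-\mu r_t,\qquad\|r_t\|\le\delta\|u_{t-1}\|.\tag{17}$$

Each $h_n$ is $\delta$-Lipschitz and vanishes at zero. It is also co-coercive:

$$\langle h_n(u)-h_n(v),u-v\rangle\ge\tfrac1\delta\|h_n(u)-h_n(v)\|^2 .$$

As $\mu\to0$, $h_n(u)\to H_nu$ uniformly on bounded sets.

Summing (17) gives $\|\sum_{t=1}^Lg_{n_t}\|_2\le(2+L\mu\delta)\|u\|_*$. Therefore $\liminf_{\mu\to0}\|u\|_*<\infty$ implies $\mathcal C<\infty$, which settles the case $\mathcal C=\infty$.

Now let $\mathcal C<\infty$ and put $\xi_t=u_t-z_t$. Then $\xi_t=\xi_{t-1}-\mu r_t$. Squaring and summing gives

$$\sum_{t=1}^\tau\mathbb E\big[2\langle r_t,\xi_{t-1}\rangle-\mu\|r_t\|^2\big]\le\mathbb E\|\xi_0\|^2/\mu.\tag{18}$$

**Step 1: persistent excitation implies $\|u\|_*=O(1)$.** By co-coercivity and Young's inequality,

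$$2\langle r_t,\xi_{t-1}\rangle\ge\tfrac3{2\delta}\|r_t\|^2-2\delta\|z_{t-1}\|^2.$$

For $\mu\le1/(2\delta)$, (18) then yields $\|r\|_*\le\sqrt2\,\delta\|z\|_2$. Persistent excitation gives

$$c\|u_t\|\le\Big\|\sum_{j=1}^Lh_{n_{t+j}}(u_t)\Big\|\le\sum_{j=1}^L\big(\|r_{t+j}\|+\delta\|u_{t+j-1}-u_t\|\big).$$

By (17) and the bound on $\|r\|_*$, the right-hand side has seminorm $O(1)$.

In the next two steps we do not assume persistent excitation. We let $\mu\to0$ along any sequence on which $\|u\|_*$ is bounded. Then $\|r\|_*$ and $\|\xi\|_*$ are bounded as well.

**Step 2: averaging.** Put $p_t=H_{n_t}z_{t-1}$ and $p_t^\mu=h_{n_t}(z_{t-1})$. Dominated convergence gives $\|p^\mu-p\|_2\to0$. The definition of $b$ gives $\mathbb Ep_t=0$. By the mean ergodic theorem, for each $\epsilon>0$ we can therefore write $p_t=q_t-q_{t-1}+p_t'$, with $q$ stationary and square-integrable and $\|p'\|_2\le\epsilon$. Summation by parts gives

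$$\sum_{t=1}^\tau\langle q_t-q_{t-1},\xi_{t-1}\rangle=\langle q_\tau,\xi_\tau\rangle-\langle q_0,\xi_0\rangle+\mu\sum_{t=1}^\tau\langle q_t,r_t\rangle.$$

The boundary terms have expectation $O(\sqrt\tau)$, because $\|\xi\|_*<\infty$.

Co-coercivity gives $\|r_t-p^\mu_t\|^2\le\delta\langle r_t-p_t^\mu,\xi_{t-1}\rangle$. Averaging this inequality and using (18), we obtain

$$\tfrac1\delta\|r-p^\mu\|_*^2\le\tfrac\mu2\|r\|_*^2+\mu\|q\|_2\|r\|_*+\big(\epsilon+\|p^\mu-p\|_2\big)\|\xi\|_* .$$

Since $\epsilon$ is arbitrary,

$$\|r-p^\mu\|_*\to0.\tag{19}$$

**Step 3: inversion.** Fix $L$ and $c>0$. Let $\mathcal E_t$ be the event that $\sum_{j=1}^LQ_{n_{t+j}}$ is $c$-strongly convex, and define

$$\Phi_t(v)=\sum_{j=1}^L\big[h_{n_{t+j}}(z_{t+j-1}+v)-h_{n_{t+j}}(z_{t+j-1})\big].$$

The vector $\Phi_t(\xi_t)$ differs from $\sum_j(r_{t+j}-p^\mu_{t+j})$ by at most $\delta\sum_j\|\xi_{t+j-1}-\xi_t\|$, whose seminorm is $O(\mu)$. Hence $\|\Phi(\xi)\|_*\to0$ by (19).

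Let $\bar g=\max_n\|g_n\|$ and $R=4\delta L^2\bar g/c$. We have $\|z_{t+j-1}-z_t\|\le L\bar g$, so on $\mathcal E_t$

$$\|\Phi_t(v)\|\ge c\|v\|-2\delta L^2\bar g .$$

For $\|v\|>R$ this gives $c\|v\|\le2\|\Phi_t(v)\|$. For $\|v\|\le R$ we use $\sum_jH_{n_{t+j}}\succeq cI$ to obtain $c\|v\|\le\|\Phi_t(v)\|+\rho_t$, where

$$\rho_t=\sup_{\|v\|\le R}\Big\|\Phi_t(v)-\sum_jH_{n_{t+j}}v\Big\|.$$

The sequence $\rho_t$ is stationary, is bounded by $2L\delta R$, and tends to zero pointwise as $\mu\to0$. It follows that

$$\|\xi\,1_{\mathcal E}\|_*\to0.\tag{20}$$

Under persistent excitation, $\mathcal E_t$ has probability one for suitable $L$ and $c$, so Step 1 and (20) prove (7).

In general, (20) gives $\liminf\|u\|_*\ge\|z1_{\mathcal E}\|_2$. Take $c=\nu$. Then $\mathcal E_t$ occurs whenever the window contains every index, and by ergodicity its probability tends to one as $L\to\infty$. This proves the lower bound. ∎

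## APPENDIX B: PROOF OF THEOREM 2

Statement 3 implies statement 1 by Theorem 1, and statement 1 clearly implies statement 2. For the data vector $x=e_n$ we have $g_{n_t}=-f_t(n)$. Applying Theorem 1 for each $n$ shows that statement 2 implies statement 3.

By (8), every entry of $d_t$ decreases by $1/N$ modulo one at each step. Hence $Nd_t(1)$ and $d_t(n)-d_t(1)$ are constant in time modulo one. By ergodicity they are deterministic modulo one, and we write them as $-Nc_1$ and $c_1-c_n$. Let $\theta_t$ be the residue modulo $N$ of the integer $-N(d_t(1)+c_1)$. It satisfies (9). ∎

## APPENDIX C: PROOF OF THEOREM 3

Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/N$. If a random vector $a\in\mathbb R^N$ has exchangeable entries that sum to zero, then $\mathbb Ea=0$ and $\mathbb Eaa^{\mathsf T}$ is a multiple of $\Pi$. Therefore

$$\mathbb E\|Ga\|^2=\frac{N\mathcal K}{N-1}\,\mathbb E\|a\|^2.\tag{21}$$

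Taking $a=f_1+\dots+f_L$ shows that a symmetric sampler has $\mathcal C<\infty$ exactly when it is balanced. Assume from now on that it is balanced. By uniqueness in Lemma 1, relabeling the samples permutes the entries of $d_t$. The joint law of $(f_t,d_{t-1},d_t)$ is thus invariant under simultaneous permutation of the entries.

**The clock.** Modulo one, the difference $d_t(n)-d_t(m)$ is deterministic. By symmetry it has the same value $\gamma$ for all $n\ne m$. Adding the differences for the pairs $(1,2)$ and $(2,3)$ gives $2\gamma\equiv\gamma$, so $\gamma\equiv0$.

The entries of $d_t$ are therefore congruent modulo one. Since they sum to zero, $Nd_t(1)$ is an integer, and we may take every $c_n=0$ in (9). Then $k_t\in\mathbb Z^N$ and $\mathbf 1^{\mathsf T}k_t=\theta_t$, which gives

$$\|d_t\|^2=\frac{\theta_t(N-\theta_t)}N+\sum_nk_t(n)\big(k_t(n)-1\big).$$

The clock is unchanged by relabeling, so $d_t$ is exchangeable given $\theta_t$. By (21),

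$$\mathbb E[y_t\mid\theta_t=i]=0,\qquad\mathbb E\big[\|y_t\|^2\mid\theta_t=i\big]=\frac{\mathcal K}{N-1}\big(i(N-i)+N\Delta_i\big).$$

**The bias.** Let $A=\mathbb E[f_td_{t-1}^{\mathsf T}]$. For any balanced sampler, the stationarity of $d_td_t^{\mathsf T}$, the identity $\mathbb Ef_tf_t^{\mathsf T}=\Pi/N$, and definition (5) give

$$A+A^{\mathsf T}=-\Pi/N,\qquad b=-H^{-1}\sum_{n,m}A_{nm}H_ng_m.\tag{22}$$

For a symmetric sampler, $A=A^{\mathsf T}$. Hence $A=-\Pi/(2N)$ and $b=b^\circ$. This proves (10). We have $\Delta_i\ge0$ because $k(k-1)\ge0$ for integers $k$. Averaging over $i$ gives (11).

**Equality.** If $\Delta_0=0$, then at each zero of the clock the entries of $k_t$ lie in $\{0,1\}$ and sum to zero. Thus $d_t=0$ at these times, and each cycle uses every sample once.

Conversely, suppose that each cycle uses every sample once. Then $d_t$ takes the same value at all zeros of the clock. By ergodicity this value is deterministic, so it equals $\mathbb E[d_t\mid\theta_t=0]=0$. Hence $k_t$ is the indicator of the samples used since the last zero, and every $\Delta_i$ vanishes.

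For RR, the indicator of the $i$ samples used so far in the epoch, minus $i\mathbf 1/N$, is a zero-mean solution of (8). By uniqueness it is $d_t$, so RR has $\Delta_i=0$ for all $i$. ∎

## APPENDIX D: PROOF OF THEOREM 4

We use (17) and may assume $\|u\|_*<\infty$. Let $\{x\}$ be the fractional part of $x$, and write

$$\omega(x)=e^{2\pi\sqrt{-1}\,x},\qquad\beta(x)=\{x\}(1-\{x\}).$$

The function $\beta$ is $1$-Lipschitz. Direct summation for $0\le x<1/N$, together with periodicity, gives

$$\frac1N\sum_{i=0}^{N-1}\beta\Big(x+\frac iN\Big)=\frac{N^2-1}{6N^2}+\frac{\beta(Nx)}{N^2}\ge\frac{N^2-1}{6N^2}.\tag{23}$$

**Part (a).** The usage counts over $L$ steps are nonnegative integers with sum $L$, so their squares sum to at least $L$. By (21),

$$\mathbb E\Big\|\sum_{j=1}^Lg_{n_{t+j}}\Big\|^2\ge\frac{L(N-L)}{N-1}\mathcal K.$$

Consider the window seminorm $V_t$ given by

$$V_t(a)^2=\frac1{2N^2}\sum_{i,j=1}^N\|a_{t+i}-a_{t+j}\|^2=\min_v\frac1N\sum_{i=1}^N\|a_{t+i}-v\|^2.$$

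For $a_t=\sum_{j=1}^tg_{n_j}$, the first expression gives $\mathbb EV_t(a)^2\ge(N+1)\mathcal K/12$. Since $a_t=u_t-u_0+\mu\sum_{j=1}^tr_j$, the second gives $\|V(a)\|_*\le(1+\mu\delta N)\|u\|_*$. This proves (13).

**Preliminaries for (b) and (c).** We use the standard Poisson equation decomposition [21]. Suppose that the relaxation time is at most $T$. For a zero-mean function $\varphi$, let $\hat\varphi$ be the zero-mean solution of $(I-P)\hat\varphi=\varphi$. Then

$$\|\hat\varphi\|_2\le T\|\varphi\|_2,\qquad\|\hat\varphi(X_t)-P\hat\varphi(X_{t-1})\|_2^2=\|\hat\varphi\|_2^2-\|P\hat\varphi\|_2^2\le2T\|\varphi\|_2^2.\tag{24}$$

Writing $\sum_{t=1}^L\varphi(X_t)$ as a martingale plus two boundary terms, we get

$$\Big\|\frac1L\sum_{t=1}^L\varphi(X_t)\Big\|_2\le\frac{\sqrt{2TL}+2T}L\|\varphi\|_2\le\tfrac12\|\varphi\|_2\qquad\text{for }L=16T.\tag{25}$$

Let $f(x)=e_{\ell(x)}-\mathbf 1/N$. Let $D$ be the zero-mean solution of $(I-P)D=-Pf$, and put $D_t=D(X_t)$. Then

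$$m_t=f_t-D_t+D_{t-1}$$

is a martingale difference sequence. By uniqueness of $D$, both $D_t$ and $m_t$ are exchangeable and have zero sum. Set

$$s=\|D_t(1)\|_2,\qquad\sigma=\|m_t(1)\|_2,\qquad\Gamma^2=\frac{N^2\mathcal K}{N-1},\qquad U=\frac{\|u\|_*}\Gamma,\qquad\epsilon=\sqrt{\mu\delta T}.$$

By (21), $\|GD_t\|_2=\Gamma s$ and $\|Gm_t\|_2=\Gamma\sigma$.

Let $Y=GD$ and $\xi_t=u_t-Y(X_t)$, so that $\xi_t-\xi_{t-1}=Gm_t-\mu r_t$. Assume $\epsilon\le1/10$. Summing over $\lceil1/(\mu\delta)\rceil$ steps gives

$$\sigma\sqrt T\le\epsilon(2s+4U).$$

Since $\xi_t$ is determined by the states up to time $t$,

$$\mathbb E\langle\xi_t,Y(X_t)\rangle=\mathbb E\langle\xi_t,\hat Y(X_t)-\hat Y(X_{t+1})\rangle.$$

After summation by parts, the time average of this quantity agrees, up to $o(1)$, with that of

$$\mathbb E\langle Gm_t,\hat Y(X_t)-P\hat Y(X_{t-1})\rangle-\mu\,\mathbb E\langle r_t,\hat Y(X_t)\rangle.$$

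By (24), its limiting magnitude is at most $\Gamma^2s(\sigma\sqrt{2T}+\epsilon^2U)$. Averaging the identity $\|Y\|^2=\langle u,Y\rangle-\langle\xi,Y\rangle$ therefore gives

$$s\le(1+\epsilon^2)U+\sigma\sqrt{2T}.$$

The two inequalities imply $s\le3U$, and then

$$\sigma\le10\sqrt{\mu\delta}\,U,\qquad s\le(1+15\epsilon)U.\tag{26}$$

**Part (b).** Taking $C\ge10$, we may assume $\epsilon\le1/10$. We may also assume $U\le1$, since otherwise (14) is immediate. Then $\sigma\sqrt T\le10\epsilon$.

For $n\ne m$, let $\phi_{nm}=\omega(D(n)-D(m))$. Since $f_t(n)-f_t(m)$ is an integer,

$$\|\phi_{nm}(X_t)-\phi_{nm}(X_0)\|_2\le4\pi\sigma\sqrt t.$$

Together with (25), this gives $\|\phi_{nm}-\mathbb E\phi_{nm}\|_2\le32\pi\sigma\sqrt T=O(\epsilon)$. The means $\mathbb E\phi_{nm}$ coincide by symmetry, and $|\phi_{23}-1|=|\phi_{13}-\phi_{12}|$. Hence $\|\phi_{nm}-1\|_2=O(\epsilon)$, and

$$\mathbb E\,{\rm dist}\big(D_t(n)-D_t(1),\mathbb Z\big)=O(\epsilon).$$

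Every real $v$ satisfies $v(v-1)\ge-{\rm dist}(v,\mathbb Z)$. Apply this to $v=D_t(n)+\{-D_t(1)\}$ and average over $n$. The linear terms cancel because $D_t$ has zero sum, and we obtain

$$s^2\ge\mathbb E\beta(-D_t(1))-O(\epsilon).$$

Modulo one, $-D_t(1)\equiv-D_0(1)+t/N+\sum_{j=1}^tm_j(1)$. Averaging over $0\le t<N$ and using (23) and $N\le T$ gives

$$s^2\ge\frac{N^2-1}{6N^2}-O(\epsilon).$$

Now (14) follows from (26) and ${\rm MSD}=\mu^2\Gamma^2U^2$.

**Part (c).** Summing the powers of $P$ shows that the relaxation time is at most $2T$. Let $\phi=\omega(D(1))$. Then

$$\|\phi(X_L)-\omega(-L/N)\phi(X_0)\|_2\le2\pi\sigma\sqrt L.$$

Taking expectations with $L=\lfloor N/2\rfloor$ gives $|\mathbb E\phi|\le2\pi\sigma\sqrt T$. Conditioning on $X_0$ with $L=T$ gives

$$1-2\pi\sigma\sqrt T\le\|P^T\phi\|_2\le\tfrac12+|\mathbb E\phi|.$$

Thus $\sigma\sqrt T\ge1/(8\pi)$. If $2\mu\delta T\le1/100$, then (26) yields

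$${\rm MSD}\ge\frac1{(80\pi)^2}\cdot\frac{\mu N\mathcal K}{\delta T}.$$

Part (a) supplies the term $\mu^2N\mathcal K$ in all cases. When $2\mu\delta T>1/100$, that term dominates the other up to a constant. This proves (15).

**Sharpness.** For $Q_n=\frac\delta2\|w-x_n\|^2$ we have $b=0$ and $u_t=(1-\mu\delta)u_{t-1}+g_{n_t}$.

*Shuffling once.* For a fixed cyclic order, the entries of $d_t$ are $(\frac{N-1}2-j)/N$ for $j=0,\dots,N-1$. Thus $\|d_t\|^2=(N^2-1)/(12N)$. Applying Theorem 1 to each order and averaging with (21) gives the coefficient $(N+1)\mathcal K/12$.

*Random reshuffling.* Take as the state the list of samples used in the current epoch. On functions of the length of the list, $P$ is a cyclic shift, and $(I-P)^{-1}$ has norm $1/(2\sin(\pi/N))\le N$ on those with zero mean. The orthogonal complement of the functions of the length is invariant, and $P^N=0$ on it. So the relaxation time is at most $N$.

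For $\mu\delta\le1$, the linear filter from $y$ to $u$ has gain at most $(1-\mu\delta/2)^{-1}$. Therefore

$${\rm MSD}\le\frac{N+1}6\cdot\frac{\mu^2\mathcal K}{(1-\mu\delta/2)^2}.$$

*Restarts.* Before each step, discard the list with probability $3/T$ and begin a new epoch. Two copies of this chain can be coupled at the first restart. Hence $P^T-\mathbb E$ has norm at most $2e^{-3}$ on $L^\infty$. Its norm on $L^1$ is at most $2$. By Riesz–Thorin interpolation, its norm on $L^2$ is at most $2e^{-3/2}<1/2$, so the mixing time is at most $T$.

Let $y_t$ now be the sum of the $g_n$ in the list, so that $\mathbb E\|y_t\|^2\le N\mathcal K$. Then $g_{n_t}=y_t-y_{t-1}+\zeta_t$, where $\zeta_t=y_{t-1}$ at a restart and $\zeta_t=0$ otherwise. Given the restart times, the $\zeta_t$ are independent and have zero mean. Also $\mathbb E\|\zeta_t\|^2\le3N\mathcal K/T$. Filtering the two parts separately gives

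$${\rm MSD}\le8\mu^2N\mathcal K+\frac{6\mu N\mathcal K}{\delta T}.\qquad\blacksquare$$

## APPENDIX E: LOWER BOUND IN THEOREM 5

We may assume that the sampler is balanced, since otherwise $\mathcal C=\infty$ on some scalar quadratic problem. Let $\Sigma=\mathbb Ed_td_t^{\mathsf T}$ and $\lambda=\|\Sigma\|$.

For $Q_n=\frac12(w-x_n)^2$ with $\mathbf 1^{\mathsf T}x=0$, we have $\mathcal C=x^{\mathsf T}\Sigma x$ and $N\mathcal K=\|x\|^2$. It therefore suffices to bound $\lambda$ from below, and we may assume $\lambda\le1/6$.

Put $v_n=\{c_n+\theta_t/N\}$. By (9), $k=d_t(n)+v_n$ is an integer. Expanding $k(k-1)\ge0$ gives

$$d_t(n)^2\ge\beta(v_n)+(1-2v_n)\,d_t(n).\tag{27}$$

Let $\eta=N^{-1/4}$, and let $\psi$ be the convolution of the sawtooth $1-2\{v\}$ with the uniform density on $[-\eta,\eta]$. On $[0,1)$ we have $\psi(v)=\chi(v)(1-2v)$, where $0\le\chi\le1$ and $\chi=1$ on $[\eta,1-\eta]$. The Fourier coefficients $\psi_j$ of $\psi$ satisfy

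$$\sum_j|\psi_j|=\frac2\pi\sum_{j\ge1}\frac1j\left|\frac{\sin2\pi j\eta}{2\pi j\eta}\right|\le\frac2\pi\ln\frac1\eta+O(1)=\frac{\ln N}{2\pi}+O(1).$$

Multiply (27) by $\chi(v_n)$ and use $d_t(n)^2\ge\chi(v_n)d_t(n)^2$. Since $\theta_t$ is uniform, (23) gives

$$\mathbb E[\chi(v_n)\beta(v_n)]\ge\frac{N^2-1}{6N^2}-\eta\Big(2\eta+\frac1N\Big)=\frac16-O(N^{-1/2}).$$

For the linear term, we expand $\psi$ in its Fourier series:

$$\Big|\mathbb E\sum_n\psi(v_n)d_t(n)\Big|\le\sum_j|\psi_j|\;\mathbb E\Big|\sum_n\omega(jc_n)\,d_t(n)\Big|\le\sqrt{\lambda N}\sum_j|\psi_j|.$$

Combining these estimates gives

$$\lambda\ge\frac{{\rm Tr}\,\Sigma}N\ge\frac16-\frac{\ln N}{2\pi\sqrt{6N}}-O(N^{-1/2}).\qquad\blacksquare$$

## APPENDIX F: UPPER BOUND IN THEOREM 5

**Construction.** Let $N$ be large, and set

$$q=\lfloor N^{1/4}/2\rfloor,\qquad B=2q+1,\qquad\gamma=\frac{1-1/\ln N}{\sqrt6},\qquad a=\frac{2\gamma\sqrt N}B.$$

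Divide the samples into groups $l=0,\dots,B-1$ of sizes $N_l\in\{\lfloor N/B\rfloor,\lceil N/B\rceil\}$. For real $\tau$, define

$$\varphi(s)=\sum_{k=1}^q\sin(2\pi ks),\qquad F_l(\tau)=N_l\Big(\frac\tau N+\frac lB\Big)-a\,\varphi\Big(\frac\tau N+\frac lB\Big).$$

We have

$$\alpha_l\triangleq\frac a{N_l}=\frac{2\gamma}{\sqrt N}\big(1+O(N^{-3/4})\big),\qquad\alpha_l|\varphi'|\le\pi\alpha_lq(q+1)<1.$$

Hence $0<F_l'=O(1/B)$. Since $q<B$, the sine terms cancel when summed over $l$. Thus $\sum_lF_l(\tau)=\tau+\tau_0$ for a constant $\tau_0$.

For each $j\in\mathbb Z$, schedule the $j$-th visit to group $l$ at the real time $F_l^{-1}(j)$. List all visits chronologically, breaking ties by $l$. After each visit, let $j_l$ be the number of the latest visit to group $l$, and assign to this step the index $t=\sum_lj_l-\lfloor\tau_0\rfloor$.

If step $t$ occurs at real time $\tau$, then $|j_l-F_l(\tau)|\le1$ for all $l$, and so $|t-\tau|\le B+1$. Consequently,

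$$j_l(t)=F_l(t)+O(1),\qquad j_l(t+N)=j_l(t)+N_l.\tag{28}$$

For every integer $k$, visits $kN_l+1,\dots,(k+1)N_l$ to group $l$ follow an independent uniform permutation of that group. Finally, shift the time origin uniformly modulo $N$.

The result is an ergodic sampler. Every $2N$ consecutive steps contain all samples, so it is persistently exciting.

**The sequence $d_t$.** We have $d_t=d_t^{\rm in}+d_t^{\rm out}$, where for $n$ in group $l$

$$d_t^{\rm in}(n)=1[n\text{ has been used in the unfinished pass of its group}]-\Big\{\frac{j_l(t)}{N_l}\Big\},\qquad d_t^{\rm out}(n)=\frac{S_l(t)}{N_l}.$$

Here $S_l(t)$ is $j_l(t)-N_lt/N$ minus its average over a period. Indeed, this sum is stationary, has zero mean, and satisfies (8). By (28),

$$S_l(t)=-a\varphi(t/N+l/B)+O(1).$$

Given the phase, the blocks of $d^{\rm in}_t$ are independent, exchangeable and of zero sum, while $d_t^{\rm out}$ is deterministic. Therefore $\Sigma$ is block diagonal with respect to the following orthogonal subspaces: the spaces $W_l$ of zero-sum vectors supported on group $l$, and the space $W$ of vectors that are constant on each group.

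**The spaces $W_l$.** On $W_l$, the matrix $\Sigma$ acts as the scalar $\frac{N_l}{N_l-1}\mathbb E\beta(j_l/N_l)$. The map $s\mapsto s-\alpha_l\varphi(s)$ is an increasing bijection of $[0,1]$. By (28), the scalar equals, up to $O(N^{-3/4})$,

$$\int_0^1(s-\alpha_l\varphi)(1-s+\alpha_l\varphi)\,ds\le\frac16-\alpha_l\int_0^1(1-2s)\varphi(s)\,ds=\frac16-\frac{\alpha_l}\pi\sum_{k=1}^q\frac1k.$$

It is therefore at most

$$\frac16-\frac{\ln N}{2\pi\sqrt{6N}}+O(N^{-1/2}).\tag{29}$$

**The space $W$.** Let $x\in W$ be a unit vector with value $\bar x_l$ on group $l$, so that $\sum_l\bar x_l^2\le1/\lfloor N/B\rfloor$. Then

$$x^{\mathsf T}d_t=p_t+\rho_t,\qquad p_t=-a\sum_l\bar x_l\,\varphi\Big(\frac tN+\frac lB\Big),\qquad|\rho_t|=O\Big(\sum_l|\bar x_l|\Big)=O(N^{-1/4}).\tag{30}$$

We apply Parseval's identity, first in $t$ and then in $l$:

$$\|p\|_2^2=\frac{a^2}2\sum_{k=1}^q\Big|\sum_l\bar x_l\,\omega(kl/B)\Big|^2\le\frac{a^2B}4\sum_l\bar x_l^2\le\gamma^2\big(1+O(N^{-3/4})\big).$$

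The middle inequality holds because the frequencies $k$ and $B-k$ contribute equally. It follows that

$$x^{\mathsf T}\Sigma x\le\big(\gamma+O(N^{-1/4})\big)^2\le\frac16-\frac1{6\ln N}$$

for large $N$. Thus (29) bounds $\|\Sigma\|$. Since $\mathbb E\|y_t\|^2\le N\mathcal K\|\Sigma\|$, it also bounds $\mathbb E\|y_t\|^2/(N\mathcal K)$.

**The bias.** For any unit vector $v$,

$$\sum_{n,m}A_{nm}\langle H_nv,g_m\rangle\le\|A\|\cdot\delta\sqrt N\cdot\sqrt{N\mathcal K}.$$

By (22), this gives $\|b\|^2/(N\mathcal K)\le\kappa^2N\|A\|^2$. It remains to show that $\|A\|=O(N^{-3/4})$.

The entry $A_{nm}$ depends only on the groups of $n$ and $m$ and on whether $n=m$. Hence $A$ preserves $W$ and acts as a scalar on each $W_l$. By (22), this scalar is $-1/(2N)$.

For unit vectors $x,x'\in W$, relations (8) and (30) and stationarity give

$$x'^{\mathsf T}Ax=\mathbb E\big[(x'^{\mathsf T}f_t)\,\rho_{t-1}\big]-\mathbb E\big[(x'^{\mathsf T}d_t)(p_t-p_{t-1})\big].$$

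The first term is $O(N^{-3/4})$ because $\|x'^{\mathsf T}f_t\|_2\le N^{-1/2}$. For the second term, $\|x'^{\mathsf T}d_t\|_2\le1$. Moreover, $p_t$ contains only the first $q$ harmonics, so

$$\|p_t-p_{t-1}\|_2\le\frac{2\pi q}N\|p\|_2=O(N^{-3/4}).$$

Therefore $\|b\|^2/(N\mathcal K)=O(\kappa^2/\sqrt N)$. Together with (6) and (29), this proves the upper bound in (16). ∎
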